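# Lower Bounds for Adding Probability Distributions with Non-reversing CDFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised tree boosting adds distributions on $(0,1]^d$ by composing their tree-CDFs. For $d\ge2$ the sum depends on the trees as well as on the distributions. We study how far this dependence can be removed when any invertible, null-set-preserving map to the uniform distribution may serve as a CDF. A map *reverses* two points if it negates the vector of signs of their difference. Tree-CDFs, optimal transport ranks and Rosenblatt transforms reverse no pair.

We prove a dichotomy for every family of CDFs whose distributions are dense in total variation. Either the family consists of Rosenblatt transforms for one coordinate order, or a composition of at most two members reverses a random pair of observations with probability above $2^{-7d-12}$. The two observations share any leading coordinates in which the family is already triangular, and are conditionally independent. As a result, non-reversing CDFs define exactly $d!$ associative additions of tree measures. For $d\ge2$, all of them can need exponentially many splits to approximate a small ensemble of tree-CDFs. We also show that a group of non-reversing CDFs, unless it consists of Rosenblatt transforms for one order, has worst-case total variation error at least $1/4$. This constant is optimal within a factor of two.

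## 1 Introduction

Boosting for regression rests on the fact that functions can be added and subtracted. The sum of two fitted trees depends only on the functions they compute, so a partial fit can be merged or stored differently without changing the result. Awaya and Ma (2021) carried boosting over to density estimation by defining a sum of probability distributions. They attach to each tree measure a *tree-CDF*, a bijection of the cube that sends the measure to the uniform distribution, and add measures by composing these maps. Equivalent maps appear in Inouye and Ravikumar (2018), and a conditional version in Wang, Awaya and Ma (2024).

As Awaya and Ma point out, their sum depends on the trees. One measure has many tree-CDFs, so the group they obtain is a group of maps and not of distributions. The aim of this paper is to find out whether a better choice of trees, or a different multivariate CDF, would give an associative addition of the distributions themselves, and at what cost.

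Some link between a CDF and the order of the coordinates is needed, since otherwise the sample space could be rearranged at will. We use a weak one: a CDF should never turn the coordinatewise comparison of two observations into its exact opposite. The usual multivariate constructions all meet this requirement, and it involves no continuity or smoothness. It turns out that only one construction still meets it after a single addition.

The paper makes three contributions.

1. *A lower bound on order reversal.* Suppose that a family of CDFs can approximate every density and is not made of Rosenblatt transforms for one coordinate order. Then a sum of at most two terms reverses a random pair, drawn as described in Theorem 1, with probability above $2^{-7d-12}$. Hence non-reversing CDFs give exactly $d!$ associative additions of tree measures.
2. *A lower bound on approximation error.* A group of non-reversing CDFs that is not made of Rosenblatt transforms for one order has worst-case total variation error at least $1/4$, in every dimension. For $d\ge2$, one such group has error at most $1/2$.
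3. *A lower bound on ensemble size.* For $d\ge2$, there is an ensemble of $2n+1$ tree-CDFs with at most six leaves each that none of the $d!$ additions approximates within total variation $1/2$ using fewer than $2^{n-2}$ splits.

That Rosenblatt transforms are closed under composition is classical (Rosenblatt, 1952; Bogachev, Kolesnikov and Medvedev, 2005). Their known uniqueness theorems assume a triangular form (see also Backhoff et al., 2017), whereas here the triangular form is the conclusion. Section 2.6 discusses other related work.

The proofs are collected in Appendix A.

## 2 Method

We first recall the univariate case, then define multivariate CDFs and state the lower bounds.

### 2.1 Addition of Univariate Distributions

Let $G_1$ and $G_2$ have positive densities on $(0,1]$ and CDFs $\mathbf G_1$ and $\mathbf G_2$. Their sum $G_1\oplus G_2$ is the distribution with CDF $\mathbf G_2\circ\mathbf G_1$. This operation is associative for two reasons. Each distribution has exactly one increasing map to the uniform distribution, and a composition of increasing maps is increasing. We look for multivariate CDFs that behave in the same way.

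### 2.2 CDFs for Multivariate Distributions

Let $\Omega=(0,1]^d$, let $\mu$ be the uniform distribution, and let $\mathcal D$ be the set of distributions on $\Omega$ with a density. We write $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, and $\#$ for the push-forward. A *tree measure* has a positive density that is constant on the leaves of a finite binary tree with axis-aligned splits. Tree measures are dense in $\mathcal D$ in total variation.

A *transform* is a Borel bijection between two full-measure subsets of $\Omega$ that preserves null sets in both directions. Transforms that agree almost everywhere are identified. A transform $\mathbf G$ is a *CDF of* $G$, or *represents* $G$, if $\mathbf G_\#G=\mu$. Each transform represents exactly one distribution, which we denote by the same letter in ordinary type. A family $\mathcal S$ of transforms is *universal* if the distributions it represents are dense in $\mathcal D$ in total variation.

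A transform *reverses* two distinct points $x,x'$ if

$$\operatorname{sgn}\big(\mathbf G(x')-\mathbf G(x)\big)=-\operatorname{sgn}(x'-x),$$

where signs are taken coordinatewise in $\{-1,0,1\}$. It is *non-reversing* if some set of full measure contains no reversed pair. This is weaker than being a P-function in the sense of Moré and Rheinboldt (1973). There are three standard examples.

- **Tree-CDFs.** At each interior node, a local move applies an increasing two-piece linear map to the split coordinate. The move gives the two children relative volumes equal to their conditional probabilities. The tree-CDF composes the moves from the leaves up to the root.
- **Optimal transport ranks** (Chernozhukov et al., 2017), with reference distribution $\mu$. They satisfy $\langle\mathbf G(x')-\mathbf G(x),x'-x\rangle\ge0$, while a reversed pair makes this inner product negative.
- **Rosenblatt transforms.** For the order $1,\dots,d$, the $j$th component of $\mathbf R_G(x)$ is $G(X_j\le x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1})$. Two points keep their order in the first coordinate where they differ. Other orders are obtained by relabeling.

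We use one known fact (Bogachev, Kolesnikov and Medvedev, 2005). If $G$ has a positive density, then up to null sets $\mathbf R_G$ is the only CDF of $G$ whose $j$th component, for every $j$, depends only on $x_1,\dots,x_j$ and increases in $x_j$. It follows that the Rosenblatt transforms for a fixed order form a group.

**Proposition 1.** *Every tree-CDF is non-reversing. For a fixed order, the Rosenblatt transforms of tree measures are tree-CDFs and form a group.*

### 2.3 Order Reversal in Sums of Two Terms

The *triangular depth* of a family $\mathcal S$ is the largest $k\in\{0,\dots,d\}$ with the following property: for some order of the coordinates, the first $k$ components of every $\mathbf G\in\mathcal S$ equal those of $\mathbf R_G$. Depth $d$ means that $\mathcal S$ consists of Rosenblatt transforms for one order.

**Theorem 1.** *Let $\mathcal S$ be a universal family of transforms with triangular depth $k<d$, and label the coordinates in an order that attains this depth. Then there is a transform $\mathbf F$, either a member of $\mathcal S$ or a composition of two members, such that*

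$$\Pr(\mathbf F\text{ reverses }X,X')>2^{-7(d-k)-12}.$$

*Here $X$ and $X'$ have the distribution $F$ represented by $\mathbf F$, share their first $k$ coordinates, and are conditionally independent given those coordinates.*

*In particular, if the members of a universal family and their pairwise compositions are all non-reversing, the family consists of Rosenblatt transforms for one order.*

Remark 1: If $k=0$, then $X$ and $X'$ are independent. This is the case for every universal family that is invariant under relabeling of the coordinates, when $d\ge2$. Indeed, such a family of positive depth would have only marginal CDFs as components, and would represent only product measures.

Remark 2: Two terms cannot be replaced by one, because tree-CDFs are universal and non-reversing. For $k=0$, the bound must decay exponentially in $d$; see Section 3.2.

### 2.4 Group Structure on Distributions

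Let $\mathcal P\subset\mathcal D$, and suppose that a rule assigns one CDF $\mathbf G$ to each $G\in\mathcal P$. Residualization requires that $X\sim G_1\oplus G_2$ imply $\mathbf G_1(X)\sim G_2$. This forces the definition

$$G_1\oplus G_2=(\mathbf G_1^{-1})_\#G_2. \tag{1}$$

**Corollary 1.** *Suppose that $\mathcal P$ is dense in $\mathcal D$ in total variation, that the assigned CDFs are non-reversing, and that (1) is an associative operation on $\mathcal P$. Then there is an order of the coordinates for which $\mathbf G=\mathbf R_G$ for all $G\in\mathcal P$. On the class of tree measures there are exactly $d!$ such operations, and each makes that class a group.*

Thus the dependence on the trees can be removed, but with non-reversing CDFs the only way is to rank the variables once and for all. Commutativity is impossible for any universal family, whether or not it reverses pairs.

**Proposition 2.** *The members of a universal family of transforms cannot all commute.*

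### 2.5 Expressive Power

One might try to keep a group of non-reversing CDFs and accept a small approximation error. The next theorem shows that this gives no new solutions.

**Theorem 2.** *Let $\mathcal S$ be a group of non-reversing transforms with triangular depth less than $d$. Then*

$$\sup_{P\in\mathcal D}\ \inf_{\mathbf G\in\mathcal S}\mathrm{TV}(P,G)\ge\frac14 .$$

*For every $d\ge2$ there is such a group, consisting of tree-CDFs, for which the left side is at most $1/2$.*

Remark: Since $\mathcal S$ is a group, the bound holds for ensembles of any length. By Pinsker's inequality, the worst-case Kullback–Leibler error is at least $1/8$.

The remaining option is to boost with one of the $d!$ additions of Corollary 1. The weak learners may still be fitted on arbitrary trees, but residuals are computed with Rosenblatt transforms. This can be exponentially less efficient than composing tree-CDFs.

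**Theorem 3.** *Let $d\ge2$, $b\ge2$ and $n\ge1$ be integers, and let $\eta>0$. There is a distribution $F$, represented by a composition of $2n+1$ tree-CDFs with at most $3b$ leaves each, with the following property. For each of the $d!$ additions of Corollary 1, and all tree measures $G_1,\dots,G_K$ whose trees have $N$ splits in total,*

$$\mathrm{TV}(F,\;G_1\oplus\cdots\oplus G_K)\ge1-\eta-Nb^{-n}.$$

*Conversely, every composition of $2n+1$ tree-CDFs with at most $3b$ leaves each represents a tree measure with at most $(3b)^{2n+1}$ leaves.*

The worst-case number of splits needed for accuracy $1/2$ is therefore $b^{\Theta(n)}$, even when the order is chosen with knowledge of $F$.

### 2.6 Connection to Measure Transport and Social Choice

De Lara and Ganassali (2025) compare three given constructions, namely cyclically monotone, quantile-preserving and triangular maps, and study their algebraic properties. Theorem 1 applies to every universal family of transforms.

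Nurbekyan, Iannantuono and Oberman (2020) use median trees to build transports that keep each pair of points ordered in some direction. Their maps are transitive: moving from $P$ to $Q$ and then to $R$ is the same as moving from $P$ to $R$. In our notation these are maps $\mathbf G_2^{-1}\circ\mathbf G_1$, and they need not be triangular. Boosting uses $\mathbf G_2\circ\mathbf G_1$, and it is this composition that forces the triangular form.

Our proofs treat the coordinates as voters comparing two points. Lemma 2 is the neutral case of the theorem of Arrow (1951), in the sign-vector form used by Kalai (2002). The proof of Theorem 3 combines the classical baker's map with a count of linear pieces, as in the depth separations of Telgarsky (2016).

## 3 Examples

### 3.1 Two Tree-CDFs That Reverse a Pair

Fix an integer $b\ge2$ and $0<\delta<1/2$. For $i=0,\dots,b-1$, let $I_i=(i/b,(i+1)/b]$. Let $\psi_i$ be the increasing piecewise linear bijection of $(0,1]$ that has knots at $\delta$ and $1-\delta$ and equals $(y+i)/b$ between them. Leaving $x_3,\dots,x_d$ unchanged, define

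$$\mathbf A_1(x_1,x_2)=(x_1,\psi_i(x_2))\ \text{ for }x_1\in I_i,\qquad \mathbf A_2(x_1,x_2)=(\psi_i^{-1}(x_1),x_2)\ \text{ for }x_2\in I_i.$$

Each is a tree-CDF with $3b$ leaves. Its tree cuts one coordinate into $b$ slabs of equal mass, then cuts each slab twice in the other coordinate. The composition $\mathbf A=\mathbf A_2\circ\mathbf A_1$ agrees with the baker's map

$$\mathbf B(x_1,x_2)=\big(bx_1-i,\ (x_2+i)/b\big),\qquad x_1\in I_i,$$

whenever $x_2$ and $bx_1-i$ lie in $[\delta,1-\delta]$. The exceptional set has measure at most $4\delta$.

Take $d=b=2$ and $\delta=0.05$. Then $\mathbf A$ sends $(0.4,0.9)$ to $(0.8,0.45)$ and $(0.6,0.1)$ to $(0.2,0.55)$. It reverses this pair and all nearby pairs, so it is not a tree-CDF. The closure under composition stated in Proposition 6 of Awaya and Ma therefore holds for the group that tree-CDFs generate, but not for the set of tree-CDFs.

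### 3.2 Exponentially Rare Reversals

Let $d\ge2$. For each tree measure, apply any tree-CDF of its $(x_1,x_2)$-marginal to the first two coordinates, and use the Rosenblatt components for $j\ge3$. The family of all such maps is universal and has triangular depth zero.

Let $\mathbf F$ be any composition of its members. Write $X=\mathbf F^{-1}(U)$ and $X'=\mathbf F^{-1}(U')$, with $U,U'$ independent and uniform. For $j\ge3$ we have $X_j=\phi_j(U_{<j},U_j)$, where $\phi_j$ increases in its last argument.

Condition on $U_{<j}$, $U'_{<j}$ and the unordered pair $\{U_j,U'_j\}=\{a,a'\}$, where $a<a'$. The two equally likely assignments flip the sign in coordinate $j$ when, respectively,

$$\phi_j(U'_{<j},a')<\phi_j(U_{<j},a)\qquad\text{and}\qquad\phi_j(U_{<j},a')<\phi_j(U'_{<j},a).$$

By monotonicity, at most one of these holds. Hence $\mathbf F$ reverses $X,X'$ with probability at most $2^{2-d}$.

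### 3.3 A Non-triangular Group of Tree-CDFs

Let $d\ge2$. Consider the maps that preserve the halves $\{x_1\le1/2\}$ and $\{x_1>1/2\}$ and act on each half, after rescaling, as the Rosenblatt transform of a tree measure for the order $2,1,3,\dots,d$. By Proposition 1 they form a group of tree-CDFs. For every $j$, some member has a $j$th component that is not a function of $x_j$ alone, so the triangular depth is zero.

This group represents every tree measure that gives mass $1/2$ to each half. Its approximation error for $P$ is thus $|P(x_1\le1/2)-1/2|\le1/2$. This proves the second statement of Theorem 2.

### 3.4 Additions That Reverse Pairs

Let $\varphi$ exchange the two halves of the first axis by translation. The rule $\mathbf G=\varphi^{-1}\circ\mathbf R_{\varphi_\#G}\circ\varphi$ is conjugate to the Rosenblatt rule, so it defines an associative addition of tree measures. Its CDFs need not increase in $x_1$, so it is not a Rosenblatt rule. The non-reversal hypothesis cannot be dropped from Corollary 1.

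## 4 Concluding Remarks

The dependence on trees in unsupervised boosting has a purpose. With non-reversing CDFs, removing it forces a fixed order of the variables, and the resulting addition can require exponentially larger ensembles.

These results concern what ensembles can represent, and say nothing about which ensembles a fitting algorithm finds. Two constants remain open. For independent pairs, the best bound in Theorem 1 lies between $2^{-7d-12}$ and $2^{2-d}$. The best constant in Theorem 2 lies between $1/4$ and $1/2$.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

A tree-CDF is an increasing diagonal affine map on each leaf, so it reverses no pair within a leaf. Two points in different leaves are separated at some node, by a split in some coordinate $j$. The moves below that node keep each point in its child. The move at the node is increasing in coordinate $j$, and each later move applies one increasing diagonal affine map to both points. Their strict order in coordinate $j$ is therefore preserved.

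The density of a tree measure $G$ is constant on the cells of a finite grid. Take the tree that makes all grid cuts in $x_1$ first, then all those in $x_2$, and so on. Its local moves apply the conditional CDFs of $x_d,\dots,x_1$ in turn, so its tree-CDF is $\mathbf R_G$. Compositions and inverses of these maps are Rosenblatt transforms that are diagonal affine on each of finitely many boxes. They therefore represent tree measures. ∎

### A.2 Preparations

In Sections A.2, A.3 and A.6, the family $\mathcal S$ has triangular depth $k<d$, attained in the order $1,\dots,d$. Put $m=d-k$ and write points as $(t,u)\in(0,1]^k\times(0,1]^m$. When $k=0$ the variable $t$ is absent. Relations between sets are understood up to null sets, and $|\cdot|$ denotes Lebesgue measure.

Every member of $\mathcal S$ has the form $\mathbf G(t,u)=(a(t),h(t,u))$, where $a$ is a transform of $(0,1]^k$. Compositions and inverses have the same form. Such a map acts on $\Omega_n=\{(t,u_1,\dots,u_n)\}$ by acting on each $(t,u_i)$.

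For $P\in\mathcal D$, let $P^{(n)}$ be the law on $\Omega_n$ obtained by drawing $t$ from its marginal and then $u_1,\dots,u_n$ independently from the conditional law $P_t$. Since $a$ is injective, conditioning on $a(t)$ is the same as conditioning on $t$. Hence

$$\mathbf G_\#\big(P^{(n)}\big)=(\mathbf G_\#P)^{(n)}. \tag{2}$$

In particular, $\mathbf G$ sends $G^{(n)}$ to Lebesgue measure, and it preserves the null sets of $\Omega_n$ in both directions.

The $t$-marginals of $P$ and $Q$ are within $\mathrm{TV}(P,Q)$ of each other. By the triangle inequality, the $P$-average of $\mathrm{TV}(P_t,Q_t)$ is then at most $2\,\mathrm{TV}(P,Q)$. Replacing the two conditional laws and then the marginal gives

$$\mathrm{TV}\big(P^{(2)},Q^{(2)}\big)\le5\,\mathrm{TV}(P,Q). \tag{3}$$

Let $\Sigma=\{-1,1\}^m$. Almost every pair $z=(t,u,v)\in\Omega_2$ has a sign $\sigma(z)=\operatorname{sgn}(v-u)\in\Sigma$.

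For $s\in\Sigma$, let $C_s$ be the essential union of the sets $\{z:\sigma(\mathbf H^{-1}z)=s\}$ over $\mathbf H\in\mathcal S\cup\{\mathrm{id}\}$. One countable subfamily $\mathcal S_0$, containing the identity, attains all these unions. Put

$$C(z)=\{s:z\in C_s\}=\{\sigma(\mathbf H^{-1}z):\mathbf H\in\mathcal S_0\}.$$

Thus $C(z)$ lists the signs that $z$ could have had before a CDF was applied. For each $\mathbf H\in\mathcal S\cup\{\mathrm{id}\}$, we have $\sigma(\mathbf H^{-1}z)\in C(z)$ almost everywhere. Exchanging $u$ and $v$ replaces $C(z)$ by $-C(z)$.

The proofs of Theorems 1 and 2 both rely on the maximality of $k$ through the following lemma.

**Lemma 1.** *There is no $j$ such that $\sigma_j(\mathbf Gz)=\sigma_j(z)$ almost everywhere for every $\mathbf G\in\mathcal S$.*

(Proof) Suppose there is one. For almost all $(t,u,v)$, we have $h_j(t,v)<h_j(t,u)$ exactly when $v_j<u_j$. Integrate over $v\sim G_t$, under which $h(t,v)$ is uniform. This gives $h_j(t,u)=G_t(v_j<u_j)$. Placing coordinate $k+j$ next in the order then gives triangular depth at least $k+1$, a contradiction. ∎

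Call $s^1,s^2,s^3\in\Sigma$, with repetitions allowed, a *cyclic triple* if there is no coordinate in which all three agree.

**Lemma 2** (Arrow). *If $C\cup(-C)=\Sigma$ and $C$ contains no cyclic triple, then $C=\{s:s_j=e\}$ for some $j$ and some $e\in\{-1,1\}$.*

(Proof) The triple $s,-s,s$ is cyclic, so $C$ contains exactly one of $\pm s$. Identify each sign vector with its set of positive coordinates. Replacing $C$ by $-C$ if necessary, assume that $[m]=\{1,\dots,m\}$ belongs to $C$.

Let $J$ be a smallest member of $C$, which is nonempty, and let $j\in J$. If $J\ne\{j\}$, then none of $\{j\}$, $J\setminus\{j\}$ and $J^c$ is in $C$. Their complements are in $C$ and form a cyclic triple, which is impossible. So $\{j\}\in C$.

If some $I\in C$ omitted $j$, then $\{j\},I,[m]$ would be cyclic. Hence $C\subset\{s:s_j=1\}$, and the two sets have the same size. ∎

For a Borel set $W\subset\Omega$, define

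$$Y_W=\{(t,u,v):(t,u)\in W,\ (t,v)\notin W\}.$$

**Lemma 3.** *For every cyclic triple and every $W$,*

$$\sum_{i=1}^3\big|Y_W\cap\{\sigma=s^i\}\big|\ge102^{-m}|Y_W|^5.$$

(Proof) Let $\kappa(u,v)$ be the volume of the set of $(w,w')$ for which the steps of the walk $u,w,w',v$ have signs $s^1,s^2,s^3$. If $(t,u,v)\in Y_W$, some step of the walk leaves $W$. Integrating over $(t,u,w,w',v)$ shows that the left side is at least $\int_{Y_W}\kappa$.

The volume factors as $\kappa=\prod_l\kappa_l(u_l,v_l)$. Put $\alpha=\min(u_l,v_l)$ and $\beta=1-\max(u_l,v_l)$. The three signs in coordinate $l$ are not all equal, which leaves three cases.

- For $(+,+,-)$ and $(+,-,-)$, place $w_l,w'_l$ above both endpoints. This gives $\kappa_l\ge\beta^2/2$.
- For $(-,-,+)$ and $(-,+,+)$, place them below both. This gives $\kappa_l\ge\alpha^2/2$.
- For $(+,-,+)$ and $(-,+,-)$, place one above and one below. This gives $\kappa_l\ge\alpha\beta$.

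Both $\alpha$ and $\beta$ have density $2(1-x)$, so $\mathbb E\alpha^{-1/2}=\mathbb E\beta^{-1/2}=8/3$. Using Cauchy–Schwarz in the third case, $\mathbb E\kappa_l^{-1/4}\le2^{1/4}\cdot8/3$. Hölder's inequality now gives

$$|Y_W|^5\le\Big(\int\kappa^{-1/4}\Big)^4\int_{Y_W}\kappa\le\big(2(8/3)^4\big)^m\int_{Y_W}\kappa,$$

and $2(8/3)^4<102$. ∎

Let $\Delta_{j,e}$ be the set of pairs with $\sigma_j=e$ for which $u_j$ and $v_j$ lie on opposite sides of $1/2$.

**Lemma 4.** *For all $W$, $j$ and $e$,*

$$|\Delta_{j,e}\setminus Y_W|^2\le\tfrac14-\big|Y_W\cap\{\sigma_j=e\}\big|.$$

(Proof) By reflection, take $e=1$. For fixed $t$, let $W_t$ be the section of $W$, and put

$$p=|\{u_j\le1/2\}\setminus W_t|,\qquad q=|\{u_j>1/2\}\cap W_t|.$$

The section of $Y_W$ has measure $1/4-(p-q)^2$, and a part of it of measure $pq$ has $\sigma_j=-1$. So the section of $Y_W\cap\{\sigma_j=1\}$ has measure at most

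$$\tfrac14-(p-q)^2-pq\le\tfrac14-\tfrac14(p+q)^2.$$

The section of $\Delta_{j,1}\setminus Y_W$ has measure at most $(p+q)/2$. Integrate over $t$ and apply Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 1

Put $\epsilon=2^{-7m-12}$. Suppose that every $\mathbf F=\mathbf G\circ\mathbf H$, with $\mathbf G\in\mathcal S$ and $\mathbf H\in\mathcal S\cup\{\mathrm{id}\}$, has reversal probability at most $\epsilon$. By (2), this means

$$\big|\{y\in\Omega_2:\sigma(\mathbf F^{-1}y)=-\sigma(y)\}\big|\le\epsilon. \tag{4}$$

**Step 1: $C(z)\cup(-C(z))=\Sigma$ almost everywhere.** Fix $s\in\Sigma$. Arrange $N$ cubes of side $1/N$ along the diagonal of $(0,1]^m$ with direction $s$. Let $P_N$ be uniform on the product of $(0,1]^k$ with their union. Then $P_N^{(2)}(\sigma=\pm s)\ge1-1/N$.

For every $\mathbf G\in\mathcal S$, (2) gives $|C_s\cup C_{-s}|\ge G^{(2)}(\sigma=\pm s)$. By universality and (3), $|C_s\cup C_{-s}|\ge1-1/N$. Let $N\to\infty$.

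**Step 2: testing with two boxes.** Say that $(s,C)$ *occurs* if $\{z:\sigma(z)=s,\ C(z)=C\}$ has positive measure. In that case $s\in C$, and $(-s,-C)$ also occurs. We claim that for every $\eta>0$ there is then a set $W$ with

$$|Y_W|\ge\tfrac14-\eta,\qquad|Y_W\setminus C_s|\le\eta,\qquad\big|Y_W\cap\{\sigma=-s'\}\big|\le\epsilon+\eta\quad\text{for all }s'\in C. \tag{5}$$

Since $\mathcal S_0$ is countable, we can choose $\mathbf H_{s'}\in\mathcal S_0$ for each $s'\in C$ so that

$$E=\{z:\sigma(z)=s,\ \sigma(\mathbf H_{s'}^{-1}z)=s'\text{ for all }s'\in C\}$$

has positive measure. By the Lebesgue density theorem, $E$ fills all but a fraction $\eta/6$ of some cube $T\times U\times V$ with $U\cap V=\emptyset$. Let $P$ be uniform on $T\times(U\cup V)$. Then

$$P^{(2)}(Y_{T\times U})=\tfrac14,\qquad P^{(2)}(Y_{T\times U}\setminus E)\le\eta/6.$$

Choose $\mathbf G\in\mathcal S$ with $\mathrm{TV}(P,G)\le\eta/6$, and set $W=\mathbf G(T\times U)$. Then $Y_W=\mathbf G(Y_{T\times U})$. By (2) and (3), $|Y_W|\ge1/4-\eta$ and $|Y_W\setminus\mathbf G(E)|\le\eta$.

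For $y\in\mathbf G(E)$ we have $\sigma(\mathbf G^{-1}y)=s$, so $\mathbf G(E)\subset C_s$. We also have $\sigma((\mathbf G\circ\mathbf H_{s'})^{-1}y)=s'$. By (4), the points of $\mathbf G(E)$ with sign $-s'$ have measure at most $\epsilon$. This proves (5).

**Step 3: each pair is governed by one coordinate.** Let $(s,C)$ occur. If $C$ contained a cyclic triple, so would $-C$. Lemma 3 and (5), with $\eta\to0$, would give $3\epsilon\ge102^{-m}4^{-5}$, which is false. By Step 1, Lemma 2 and the fact that $s\in C$,

$$C=\{s':s'_j=s_j\}\quad\text{for some }j.$$

We then say that $(s,j)$ occurs. The set $-C$ consists of the $2^{m-1}$ signs whose $j$th entry is $-s_j$. So (5) gives

$$\big|Y_W\cap\{\sigma_j=s_j\}\big|\ge\tfrac14-\eta-2^{m-1}(\epsilon+\eta).$$

Apply Lemma 4, use $|Y_W\setminus C_s|\le\eta$, and let $\eta\to0$. We obtain

$$|\Delta_{j,s_j}\setminus C_s|\le(2^{m-1}\epsilon)^{1/2}<\tfrac12\,4^{-m}. \tag{6}$$

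**Step 4: the coordinate is the same for all pairs.** For $\rho\in\Sigma$, let $D_\rho=\bigcap_l\Delta_{l,\rho_l}$. This set has measure $4^{-m}$, and its pairs have sign $\rho$. Suppose that $(s,j)$ occurs. Apply (6) to $(s,j)$ if $\rho_j=s_j$, and to $(-s,j)$ otherwise. In both cases,

$$(s_j\rho_j)\,s\in C(y)\quad\text{for more than half of }y\in D_\rho. \tag{7}$$

Suppose that $(s,j')$ also occurs, with $j'\ne j$. Choose $\rho$ with $s_j\rho_j=-s_{j'}\rho_{j'}$. By (7), both $s$ and $-s$ lie in $C(y)$ on a set of positive measure, contrary to Step 3. Thus each $s$ occurs with exactly one coordinate $j(s)$.

Almost every $y\in D_\rho$ therefore has $C(y)=\{s':s'_{j(\rho)}=\rho_{j(\rho)}\}$. Now (7) gives

$$s_{j(s)}\,\rho_{j(s)}=s_{j(\rho)}\,\rho_{j(\rho)}\qquad\text{for all }s,\rho\in\Sigma. \tag{8}$$

Let $s^*$ be $s$ with entry $j(s)$ negated. Taking $\rho=s^*$ in (8) shows that $j(s^*)=j(s)$. If some $\rho$ had $j(\rho)\ne j(s)$, replacing $s$ by $s^*$ in (8) would negate the left side and leave the right side unchanged. So $j(s)$ is a constant $j$.

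It follows that $\sigma_j(\mathbf G^{-1}y)=\sigma_j(y)$ almost everywhere for every $\mathbf G\in\mathcal S$. This contradicts Lemma 1 and proves the bound.

Finally, $X$ and $X'$ each have a density, so a non-reversing transform reverses them with probability zero. This gives the last statement of the theorem. ∎

### A.4 Proof of Corollary 1

Let $\mathbf F$ be the CDF assigned to $G_1\oplus G_2$. By (1), associativity says that

$$(\mathbf F^{-1})_\#P=\big((\mathbf G_2\circ\mathbf G_1)^{-1}\big)_\#P$$

for all $P\in\mathcal P$, and hence by density for all $P\in\mathcal D$. Taking $P$ uniform on a box $B$ shows that $\mathbf F^{-1}(B)$ and $(\mathbf G_2\circ\mathbf G_1)^{-1}(B)$ agree up to a null set. Rational boxes separate points, so $\mathbf F=\mathbf G_2\circ\mathbf G_1$. The assigned CDFs thus form a universal family whose members and pairwise compositions are non-reversing, and Theorem 1 applies.

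Conversely, by Proposition 1, each order makes the tree measures a group under (1). The argument with boxes also shows that the operation determines the assigned CDFs. Two different orders disagree about some pair of coordinates. They give different Rosenblatt transforms for a tree measure whose density depends only on that pair and does not factor. So the $d!$ operations are distinct. ∎

### A.5 Proof of Proposition 2

Suppose that the members commute, and take a member $\mathbf H\ne\mathrm{id}$. Transforms preserve total variation distance. So for each represented $G=(\mathbf G^{-1})_\#\mu$,

$$\mathrm{TV}(\mathbf H_\#G,G)=\mathrm{TV}(\mathbf H_\#\mu,\mu)<1.$$

By density, $\mathrm{TV}(\mathbf H_\#P,P)$ has this same value for every $P\in\mathcal D$. However, for some rational box $B$, the set $\{x\in B:\mathbf H(x)\notin B\}$ has positive measure. For $P$ uniform on that set, the distance is $1$. ∎

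### A.6 Proof of Theorem 2

The example was given in Section 3.3. For the lower bound, suppose there is an $r<1/4$ such that every $P\in\mathcal D$ is within $r$ of a represented distribution. Call a subset of $\Omega_n$ *invariant* if every member of $\mathcal S$ preserves it.

**Step 1: a comparison inequality.** For an invariant set $E\subset\Omega_n$ and a finite measure $M$ with density $f$, define

$$\Phi_E(M)=\int\Big(\int\mathbf 1_E(t,u_1,\dots,u_n)\prod_{i=1}^nf(t,u_i)\,du_1\cdots du_n\Big)^{1/n}dt.$$

This functional is increasing in $M$ and homogeneous of degree one. For a probability measure $Q$, it is the expectation of $Q^{(n)}(E\mid t)^{1/n}$. By (2), it is therefore unchanged by members of $\mathcal S$. By Jensen's inequality, $\Phi_E(Q)\le Q^{(n)}(E)^{1/n}$.

Given $P,Q\in\mathcal D$, choose $\mathbf G,\mathbf H\in\mathcal S$ such that $\mathbf G_\#P$ and $\mathbf H_\#Q$ are both within $r$ of $\mu$. The minimum of these two measures has mass at least $1-2r$. Pulling it back by $\mathbf G$ gives a measure $M$ with

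$$M\le P,\qquad M(\Omega)\ge1-2r>\tfrac12,\qquad\Phi_E(M)\le Q^{(n)}(E)^{1/n}. \tag{9}$$

**Step 2: symmetric invariant sets of pairs are trivial.** Suppose that $E\subset\Omega_2$ is invariant, is symmetric in $u$ and $v$, and has $0<|E|<1$.

By Ramsey's theorem, for every $N$ there is a positive-measure set of $(t,u_1,\dots,u_N)$ whose pairs lie all inside $E$ or all outside $E$. One alternative holds for infinitely many $N$, and hence for all $N$. Replacing $E$ by its complement if necessary, assume that it is the second.

Take a small cube $T'\times U_1\times\cdots\times U_N$ around a density point of that set. Let $Q$ be the equal mixture of the uniform distributions on the sets $T'\times U_i$. Then $Q^{(2)}(E)\le2/N$.

Next, fix $0<\eta<1/2-2r$. Choose a cube $T\times U\times V$, with $U\cap V=\emptyset$, of which $E$ misses a fraction at most $\eta$. Let $P$ be uniform on $T\times(U\cup V)$, and take $M$ from (9).

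For $t\in T$, let $\alpha(t),\beta(t)\in[0,1]$ be the averages of $dM/dP$ over $U$ and over $V$. Let $\eta(t)$ be the fraction of $U\times V$ outside the section of $E$. Then

$$\Phi_E(M)\ge\frac1{2|T|}\int_T\sqrt{(\alpha\beta-\eta(t))_+}\,dt\ge\frac1{2|T|}\int_T\big(\alpha+\beta-1-\eta(t)\big)\,dt\ge\frac12-2r-\frac\eta2.$$

The right side is positive and does not depend on $N$. This contradicts (9) for large $N$.

**Step 3: an invariant comparison of pairs.** Since $\mathcal S$ is a group, $C(\mathbf Gz)=C(z)$ almost everywhere for each $\mathbf G\in\mathcal S$. The unordered pair $\{C(z),-C(z)\}$ is thus a symmetric invariant function with finitely many values. By Step 2 it is constant, so $C(z)=\pm C^*$ for a fixed set $C^*$.

We have $\sigma(z)\in C(z)$, and non-reversal gives $-\sigma(z)\notin C(z)$. Every sign is taken on a set of positive measure, so $C^*$ contains exactly one of $\pm s$ for each $s$. Define $\tau=1$ on $C^*$ and $\tau=-1$ elsewhere. Then $\tau$ is odd and $C(z)=\tau(\sigma(z))\,C^*$. Hence $\tau(\sigma(z))$ is invariant.

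If $C^*$ contained no cyclic triple, Lemma 2 would make some $\sigma_j$ invariant, contrary to Lemma 1. So $C^*$ contains a cyclic triple $s^1,s^2,s^3$.

**Step 4: cycles are impossible.** Let $Z\subset\Omega_3$ consist of the $(t,u,v,w)$ for which $\tau\circ\sigma$ takes the same value on $(u,v)$, $(v,w)$ and $(w,u)$. This set is invariant and is symmetric in the three points. For a diagonal distribution $P_N$ from Section A.3, three points in different cubes never form an element of $Z$. So $P_N^{(3)}(Z)\le3/N$.

Since $s^1,s^2,s^3$ is cyclic, there are $p_1,p_2,p_3\in(0,1)^m$ with $\operatorname{sgn}(p_{i+1}-p_i)=s^i$, with indices taken modulo 3. For small $\theta>0$, consider the nine points

$$p_{il}=(1-\theta)p_i+\theta p_l,\qquad i,l\in\{1,2,3\}.$$

Three of them form an element of $Z$ if their first indices are all different or all equal. Any five of the nine contain such a triple. The same holds for points taken from sufficiently small disjoint cubes $U_{il}$, of equal size, around them.

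Let $P$ be uniform on $(0,1]^k\times\bigcup U_{il}$, and take $M$ from (9) with $E=Z$ and $Q=P_N$. Let $\alpha_{il}(t)\in[0,1]$ be the average of $dM/dP$ over $U_{il}$, and let $\alpha_*(t)$ be the fifth largest of these nine numbers. Then

$$\tfrac92<9M(\Omega)=\int\sum_{i,l}\alpha_{il}\,dt\le4+5\int\alpha_*\,dt,$$

so $\int\alpha_*\,dt>1/10$. For each $t$, three of the five heaviest cubes have their product inside the section of $Z$. Therefore

$$\Phi_Z(M)\ge\frac19\int\alpha_*\,dt>\frac1{90}.$$

But (9) gives $\Phi_Z(M)\le(3/N)^{1/3}$, a contradiction for large $N$. ∎

### A.7 Proof of Theorem 3

Let $\mathbf A$ and $\mathbf B$ be as in Section 3.1. Fix $0<\lambda<1/2$, and let $Q$ be the two-leaf tree measure with mass $1-\lambda$ on $\{x_1\le\lambda\}$. Define

$$F=(\mathbf A^{-n})_\#Q,\qquad F^\circ=(\mathbf B^{-n})_\#Q.$$

The distribution $F$ is represented by $\mathbf A^n$ followed by the tree-CDF of $Q$. This is a composition of $2n+1$ tree-CDFs with at most $3b$ leaves each.

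The map $\mathbf B$ preserves $\mu$, so $\mathbf A^n=\mathbf B^n$ outside a set of measure at most $4n\delta$. The same then holds for their inverses. The density of $Q$ is at most $1/\lambda$, so

$$\mathrm{TV}(F,F^\circ)\le4n\delta/\lambda.$$

The density of $F^\circ$ depends only on $x_1$ and has period $b^{-n}$. In each period, a fraction $1-\lambda$ of the mass lies on the initial fraction $\lambda$ of the length. We call that initial interval the *tooth* of the period.

Fix an order, let $G=G_1\oplus\cdots\oplus G_K$, and let $t$ denote the coordinates that precede $x_1$. For fixed $t$, the conditional density of $x_1$ under $G_i$ can change only at split points of its tree. So the $x_1$-component of $\mathbf R_{G_i}$ is increasing and piecewise linear in $x_1$, with at most as many knots as that tree has splits.

In $\mathbf R_G=\mathbf R_{G_K}\circ\cdots\circ\mathbf R_{G_1}$, the successive images of $t$ do not depend on $x_1$. For fixed $t$, the conditional CDF of $x_1$ under $G$ is therefore a composition of $K$ such univariate maps. Each knot has exactly one preimage under an increasing bijection, so this CDF has at most $N$ knots.

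Let $D$ be the set of points whose coordinate $x_1$ lies in the tooth of a period with no knot in its interior, for the corresponding $t$. On such a period the conditional density under $G$ is constant, so $G(D)\le\lambda$. For each $t$ at most $N$ periods are excluded, so $F^\circ(D)\ge1-\lambda-Nb^{-n}$. Hence

$$\mathrm{TV}(F,G)\ge1-2\lambda-4n\delta/\lambda-Nb^{-n}.$$

Choose $\lambda$, and then $\delta$, so that $2\lambda+4n\delta/\lambda\le\eta$. These choices do not depend on the order or on the $G_i$.

For the converse, suppose that a composition is increasing and diagonal affine on each leaf of a tree with $L$ leaves. On each leaf, the splits of the next tree pull back to axis-aligned splits. Composing with a tree-CDF that has at most $3b$ leaves therefore gives the same property for a tree with at most $3bL$ leaves. After $2n+1$ steps the Jacobian, which is the represented density, is constant on the leaves of a tree with at most $(3b)^{2n+1}$ leaves. ∎
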